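# A short proof of the excess risk bound for exponential weighting of ordered smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector observed in white Gaussian noise of known level is estimated by exponential weighting over a finite family of ordered smoothers. For a particular prior, and under a condition comparing the $\ell_1$ and $\ell_2$ norms along the family, Golubev and Ostrovski bounded all moments of the excess risk at every positive temperature. We give a short, self-contained proof of their theorem under the same assumptions, with explicit constants. A first-passage argument for ordered likelihood ratios takes the place of chaining, and two telescoping sums take the place of the entropy bound for the weights.

## 1 Introduction and main results

Consider the problem of estimating $\mu\in\mathbb R^n$ from the data

$$
Y_i=\mu_i+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1.1}
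$$

where the $\xi_i$ are independent $\mathcal N(0,1)$ variables and $\sigma>0$ is known. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms. Products $h\cdot Y$, powers $h^2$ and inequalities between vectors are understood coordinatewise.

Each vector $h$ in a given finite set $\mathcal H$ defines a linear estimate $h\cdot Y$. Its mean square risk, and the oracle risk of the family, are

$$
R(\mu,h)=\|(1-h)\cdot\mu\|^2+\sigma^2\|h\|^2,\qquad r(\mu,\mathcal H)=\min_{h\in\mathcal H}R(\mu,h).
$$

Up to a term that does not involve $h$, an unbiased estimate of $R(\mu,h)$ is

$$
\bar R(Y,h)=\|(1-h)\cdot Y\|^2+2\sigma^2\|h\|_1 .
$$

Given a temperature $\beta>0$ and prior weights $\pi_h>0$, exponential weighting returns

$$
\bar\mu^\beta(Y)=\sum_{h\in\mathcal H}w_h\,h\cdot Y,\qquad
w_h=\frac{\pi_h\exp[-\bar R(Y,h)/(2\beta\sigma^2)]}{\sum_{g\in\mathcal H}\pi_g\exp[-\bar R(Y,g)/(2\beta\sigma^2)]}. \tag{1.2}
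$$

The question is how far the loss of this estimate can exceed the oracle risk. We study it for the families introduced by Kneip [6].

**Definition 1.1.** A set $\mathcal H\subset[0,1]^n$ is a *set of ordered multipliers* if $h_1\ge\dots\ge h_n$ for each $h\in\mathcal H$, and any $h,g\in\mathcal H$ satisfy $h\le g$ or $g\le h$.

For such families Kneip showed that the minimizer of $\bar R(Y,h)$, which corresponds to $\beta\to0$, has mean square risk at most $r(\mu,\mathcal H)+K\sigma\sqrt{\sigma^2+r(\mu,\mathcal H)}$, with $K$ a universal constant. For $\beta\ge4$, Chernousova, Golubev and Krymova [2] obtained a remainder that is logarithmic in the oracle risk, building on Leung and Barron [8] and Golubev [4]. Their result needs a special prior and further assumptions on $\mathcal H$. The next two conditions come from their work.

**Condition 1.1.** The largest element of $\mathcal H$ has prior weight $1$. Every other $h$, with successor $h^+$ in $\mathcal H$, has weight

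$$
\pi_h=1-\exp\Big(-\frac{\|h^+\|_1-\|h\|_1}{\beta}\Big).
$$

**Condition 1.2.** For some $K_\circ>0$ and all $h\ge g$ in $\mathcal H$,

$$
\|h\|^2-\|g\|^2\ge K_\circ\big(\|h\|_1-\|g\|_1\big).
$$

Decreasing $K_\circ$ preserves this condition, so we take $K_\circ\le2$ throughout. This is automatic when $\mathcal H$ has more than one element.

A bound on the mean risk says little about large deviations of the loss. To describe these, put

$$
r^\beta(\mu,\mathcal H)=r(\mu,\mathcal H)+2\beta\sigma^2\log\Big[2+\frac{r(\mu,\mathcal H)}{\sigma^2}\Big]
$$

and define the excess risk

$$
\Delta^\beta(Y,\mathcal H)=\big[\|\bar\mu^\beta(Y)-\mu\|^2-r^\beta(\mu,\mathcal H)\big]_+ .
$$

The main theorem of Golubev and Ostrovski [5, Theorem 1.3] states that, for ordered multipliers under Conditions 1.1 and 1.2, and for all $\beta>0$, $\mu\in\mathbb R^n$ and $m\ge1$,

$$
\mathbf E_\mu^{1/m}\big[\Delta^\beta(Y,\mathcal H)\big]^m\le K\sigma\sqrt{m\,r^\beta(\mu,\mathcal H)}+K\sigma^2m+C(K_\circ,\beta)\sigma^2. \tag{1.3}
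$$

Here $K$ is universal and $C(K_\circ,\beta)$ depends only on its arguments. We prove this in the following explicit form.

**Theorem 1.1.** *Let $\beta>0$, let $\mathcal H$ be a finite set of ordered multipliers, and suppose that Conditions 1.1 and 1.2 hold. Then for every $\mu\in\mathbb R^n$ and every real $m\ge1$,*

$$
\mathbf E_\mu^{1/m}\big[\Delta^\beta(Y,\mathcal H)\big]^m\le 96\,\sigma\sqrt{m\,r(\mu,\mathcal H)}+1728\,\sigma^2m+C_\circ\sigma^2,
\qquad C_\circ=4\beta\log\frac9{K_\circ}.
$$

Since $r\le r^\beta$, this contains (1.3). The numerical constants have not been optimized. The same argument gives the concentration inequality of [5, Theorem 1.4].

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, for every $\mu\in\mathbb R^n$ and $y\ge0$,*

$$
\mathbf P_\mu\Big\{\|\bar\mu^\beta(Y)-\mu\|\ge\sqrt{r^\beta(\mu,\mathcal H)}+y\Big\}\le6\exp\Big(-\frac{y^2/\sigma^2-C_\circ}{1024}\Big).
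$$

Our proof simplifies that of [5] in two places.

The first is the control of the noise uniformly over $\mathcal H$. In [5] this comes from the theory of ordered processes in [3], which rests on chaining and peeling. These tools are also used in the account of Kneip's theorem by Künzel, Pollard and Yang [7], and in the analysis of $Q$-aggregation by Bellec and Yang [1]. We observe that exponential tilts along an ordered family are stochastically increasing, and that this suffices for Ville's classical first-passage argument [10]. In the terminology of Newman and Wright [9], the likelihood ratios form a demimartingale, so Lemma 2.1 below is an instance of their extension of Doob's inequality. We prove it directly in a few lines.

The second is the treatment of the weights. The proof in [5] introduces a random multiplier beyond which the weights decay, and estimates its moments. It then applies an entropy lemma from [2] and solves several implicit moment inequalities. None of these steps is needed here. We give up a fraction $\varepsilon$ of the risk to make the prior summable, and apply Jensen's inequality. The bound (2.3) on individual weights is taken from [2, 5], and we include its proof.

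## 2 Proofs

Dividing $Y$ and $\mu$ by $\sigma$, we may assume that $\sigma=1$. Fix $\mu$, write $R(h)$, $r$, $r^\beta$, $\Delta$ for the quantities defined above, and set

$$
L(h)=\|h\cdot Y-\mu\|^2,\qquad U(h)=\bar R(Y,h)-\|\xi\|^2 .
$$

The weights (1.2) do not change when $\bar R$ is replaced by $U$. A *chain* is a finite set of vectors that is totally ordered coordinatewise. From Definition 1.1 we use only that $\mathcal H$ is a chain in $[0,1]^n$.

### 2.1 Auxiliary facts

The first lemma says that Chernoff's bound holds simultaneously along a chain of nonnegative vectors, at no extra cost.

**Lemma 2.1.** *Let $X$ be a random vector with independent coordinates. Let $\mathcal A\subset[0,\infty)^n$ be a chain on which $\psi(a)=\log\mathbf Ee^{\langle a,X\rangle}$ is finite. Then for $x\ge0$,*

$$
\mathbf P\Big\{\max_{a\in\mathcal A}\big[\langle a,X\rangle-\psi(a)\big]>x\Big\}\le e^{-x}.
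$$

*Proof.* List $\mathcal A$ as $a^1\le\dots\le a^N$ and put $a^0=0$. Let $P$ be the law of $X$, and let $Q_j$ be the product probability measure with density $M_j(z)=e^{\langle a^j,z\rangle-\psi(a^j)}$ with respect to $P$.

The $i$th marginal of $Q_j$ has a density proportional to $e^{(a^j_i-a^{j-1}_i)z_i}$ with respect to the $i$th marginal of $Q_{j-1}$. This density is nondecreasing, so the former marginal is stochastically larger. Coupling each coordinate independently by its quantile functions gives $Q_j(A)\ge Q_{j-1}(A)$ for every increasing Borel set $A$. Here "increasing" means that $z\in A$ and $z'\ge z$ imply $z'\in A$.

Put $A_0=\emptyset$ and $A_j=\{z:\max_{1\le k\le j}M_k(z)>e^x\}$. These sets are increasing because $a^k\ge0$. On $A_j\setminus A_{j-1}$ we have $M_j>e^x$, and hence

$$
e^xP(A_j\setminus A_{j-1})\le Q_j(A_j)-Q_j(A_{j-1})\le Q_j(A_j)-Q_{j-1}(A_{j-1}).
$$

Summing over $j$ gives $e^xP(A_N)\le Q_N(A_N)\le1$. ∎

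From this we get a uniform comparison of the loss, the risk and the estimated risk, of the kind used in [6, 7].

**Lemma 2.2.** *Let $0<\varepsilon\le1$, $x\ge0$ and $t=16x/\varepsilon$. With probability at least $1-6e^{-x}$, every $h\in\mathcal H$ satisfies*

$$
L(h)-U(h)\le\varepsilon R(h)+t,\qquad |R(h)-U(h)|\le\varepsilon R(h)+t. \tag{2.1}
$$

*Proof.* Put $\eta_i=\xi_i^2-1$ and $\zeta_i=\mu_i\xi_i$. Expanding the squares gives

$$
\begin{aligned}
L(h)-U(h)&=2\langle h,\eta\rangle-2\langle 1-h,\zeta\rangle,\\
R(h)-U(h)&=2\langle h-h^2/2,\eta\rangle-2\langle(1-h)^2,\zeta\rangle .
\end{aligned} \tag{2.2}
$$

Thus $L-U$, $R-U$ and $U-R$ together consist of six terms of the form $2\langle a(h),X\rangle$. Each difference has one term of each of the following types:

- $X=\pm\eta$ and $0\le a(h)\le h$, in which case we set $V(h)=\|h\|^2$;
- $X=\pm\zeta$ and $0\le a(h)\le1-h$, in which case we set $V(h)=\|(1-h)\cdot\mu\|^2$.

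The functions $u$, $u-u^2/2$, $1-u$ and $(1-u)^2$ are monotone on $[0,1]$, so in every case $\{a(h):h\in\mathcal H\}$ is a chain. For $|s|\le1/4$,

$$
\log\mathbf Ee^{s\eta_i}=-s-\tfrac12\log(1-2s)\le\frac{s^2}{1-2|s|}\le2s^2,\qquad
\log\mathbf Ee^{s\zeta_i}=\frac{s^2\mu_i^2}{2}.
$$

Therefore $\psi(\varepsilon a(h)/4)\le\varepsilon^2V(h)/8$. Lemma 2.1, applied to the chain $\{\varepsilon a(h)/4\}$, shows that with probability at least $1-e^{-x}$,

$$
2\langle a(h),X\rangle\le\varepsilon V(h)+8x/\varepsilon\qquad\text{for all }h\in\mathcal H.
$$

Intersect the six events and add the bounds in pairs. The two values of $V(h)$ sum to $R(h)$, which gives (2.1). ∎

The last lemma is deterministic. It is the only place where Conditions 1.1 and 1.2 are used.

**Lemma 2.3.** *Under Conditions 1.1 and 1.2, for all $h,g\in\mathcal H$,*

$$
w_h\le\pi_h\exp\Big[\frac{U(g)-U(h)}{2\beta}\Big], \tag{2.3}
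$$

*and for $0<\varepsilon\le1$,*

$$
\sum_{h\in\mathcal H}\pi_h\exp\Big[-\frac{\varepsilon\|h\|^2}{2\beta}\Big]\le\frac2{K_\circ\varepsilon}. \tag{2.4}
$$

*Proof.* For the largest $h$ set $\|h^+\|_1=\|h^+\|=\infty$, so that the formula for $\pi_h$ holds on all of $\mathcal H$.

If $f\ge g$, then $\|(1-f)\cdot Y\|\le\|(1-g)\cdot Y\|$, so $U(f)-U(g)\le2(\|f\|_1-\|g\|_1)$. Consequently

$$
\sum_{f\in\mathcal H}\pi_fe^{[U(g)-U(f)]/(2\beta)}
\ge e^{\|g\|_1/\beta}\sum_{f\ge g}\big(e^{-\|f\|_1/\beta}-e^{-\|f^+\|_1/\beta}\big)=1 .
$$

By (1.2), this proves (2.3).

Next let $\theta=K_\circ\varepsilon/2\le1$. Concavity of $1-e^{-u}$ and Condition 1.2 give

$$
\theta\pi_h\le1-e^{-\theta(\|h^+\|_1-\|h\|_1)/\beta}\le1-e^{-\varepsilon(\|h^+\|^2-\|h\|^2)/(2\beta)} .
$$

Multiply by $e^{-\varepsilon\|h\|^2/(2\beta)}$ and sum over $h$. The right side telescopes to at most $1$, which proves (2.4). ∎

### 2.2 Proof of Theorem 1.1

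Fix $0<\varepsilon\le1/6$ and $x\ge0$, and work on the event (2.1). If $g$ minimizes $R$, then for all $h\in\mathcal H$,

$$
U(g)\le(1+\varepsilon)r+t,\qquad U(h)\ge(1-2\varepsilon)R(h)+\varepsilon\|h\|^2-t,
$$

where we used $R(h)\ge\|h\|^2$. Insert these bounds in (2.3) and sum using (2.4):

$$
\sum_{h}w_h\exp\Big[\frac{(1-2\varepsilon)R(h)}{2\beta}\Big]\le\frac2{K_\circ\varepsilon}\exp\Big[\frac{(1+\varepsilon)r+2t}{2\beta}\Big].
$$

Jensen's inequality now gives

$$
(1-2\varepsilon)\sum_hw_hR(h)\le(1+\varepsilon)r+2t+2\beta\log\frac2{K_\circ\varepsilon}.
$$

By convexity of the squared norm and (2.1),

$$
\|\bar\mu^\beta(Y)-\mu\|^2\le\sum_hw_hL(h)\le(1+2\varepsilon)\sum_hw_hR(h)+2t .
$$

For $\varepsilon\le1/6$ we have $(1+2\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon\le2$ and $(1+6\varepsilon)(1+\varepsilon)\le1+8\varepsilon$. The last two displays therefore show that, with probability at least $1-6e^{-x}$,

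$$
\|\bar\mu^\beta(Y)-\mu\|^2\le r+8\varepsilon r+\frac{96x}{\varepsilon}+4\beta\log\frac2{K_\circ\varepsilon}. \tag{2.5}
$$

Given $m\ge1$, choose $\varepsilon$ by $\varepsilon^{-2}=36+r/(36m)$. Then $\varepsilon\le1/6$ and

$$
\varepsilon r\le6\sqrt{mr},\qquad \varepsilon^{-1}\le6+\tfrac16\sqrt{r/m},\qquad\varepsilon^{-2}\le18(2+r).
$$

By the third inequality, the last term in (2.5) is at most $2\beta\log(2+r)+C_\circ$. Hence for all $x\ge0$,

$$
\mathbf P_\mu\Big\{\Delta>C_\circ+48\sqrt{mr}+\big(576+16\sqrt{r/m}\big)x\Big\}\le6e^{-x}. \tag{2.6}
$$

So $\Delta$ is stochastically dominated by

$$
C_\circ+48\sqrt{mr}+\big(576+16\sqrt{r/m}\big)(\log6+\tau),
$$

where $\tau$ is a standard exponential variable. Since $\mathbf E\tau^m=\Gamma(m+1)\le m^m$, the $L^m$ norm of $\log 6+\tau$ is at most $3m$. Minkowski's inequality yields

$$
\mathbf E_\mu^{1/m}\Delta^m\le C_\circ+96\sqrt{mr}+1728\,m .\qquad∎
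$$

### 2.3 Proof of Theorem 1.2

Put $x=(y^2-C_\circ)/1024$. If $x<1$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise $y\ge32\sqrt x$, and the event $\|\bar\mu^\beta(Y)-\mu\|\ge\sqrt{r^\beta}+y$ implies

$$
\Delta\ge2y\sqrt r+y^2>C_\circ+64\sqrt{xr}+576\,x .
$$

By (2.6) with $m=x$, this has probability at most $6e^{-x}$. ∎
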